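# Shortest Compact Representations of Quasi-Newton Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limited-memory quasi-Newton methods keep a list of updates and apply it to an initial matrix that may change at every iteration. Brust showed that $k$ general rank-2 updates with parameter vectors $v_0,\dots,v_{k-1}$ have a compact representation built from $k$ triples of vectors. We determine exactly how many triples are needed to reproduce these updates for all initial matrices at once. The minimum is a rank plus an index of inertia, and it never exceeds $r=\operatorname{rank}[v_0\ \cdots\ v_{k-1}]$. For BFGS updates with positive curvature, the minimum number of pairs is $r$ or $r+1$, and an explicit test decides which. Earlier exact aggregation treats BFGS and DFP for a given initial matrix. We also minimize the number of columns in the representation, allowing any mixture of inverse, direct and SR1 updates, and give a storage scheme within one real number of optimal.

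**Key words.** compact representation, limited memory, quasi-Newton, displacement aggregation, BFGS, products of projections

**MSC codes.** 15A23, 15A63, 65F55, 90C06, 90C53

## 1. Introduction

Fitting a model with $d$ parameters to data leads to a problem

$$\underset{w\in\mathbb R^d}{\text{minimize}}\ f(w), \tag{1.1}$$

in which gradients are usually affordable and Hessians are not. Quasi-Newton methods build an estimate $H_k$ of the inverse Hessian from gradient differences. When $d$ is large, this estimate is kept as an initial matrix $H_0$ plus a product of thin factors. Byrd, Nocedal and Schnabel [7] introduced such compact representations, and Brust [6] derived one for the general rank-2 update in Dennis and Moré [9].

The vectors stored by these representations can be combined with any $H_0$. Implementations rely on this when they rescale $H_0$ or change a preconditioner. The stored object is therefore the map $H_0\mapsto H_k$. The known formulas for this map grow with every update. We find its smallest exact representations.

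### 1.1. Notation

All matrices are real, and $e_i$ is the $i$th column of the identity $I$. As in [6], $R^{XY}$ is the upper triangle of $X^TY$, including the diagonal, and $D^{XY}$ is the diagonal. The matrices $S_k,Y_k,V_k$ have columns $s_i,y_i,v_i$ for $0\le i<k$. Hats mark vectors that replace the original ones. Operation counts refer to exact arithmetic with square roots and comparisons.

## 2. Unconstrained Optimization

Iterates $w_i$ for (1.1) provide pairs $s_i=w_{i+1}-w_i$ and $y_i=\nabla f(w_{i+1})-\nabla f(w_i)$. Our results do not depend on how the pairs arise. For any $v_i$ with $v_i^Ty_i\ne0$, the *inverse update* [9, eq. 7.24] is

$$H_{i+1}=H_i+\frac{(s_i-H_iy_i)v_i^T+v_i(s_i-H_iy_i)^T}{v_i^Ty_i}-\frac{(s_i-H_iy_i)^Ty_i}{(v_i^Ty_i)^2}v_iv_i^T. \tag{2.1}$$

It preserves symmetry and satisfies $H_{i+1}y_i=s_i$. The choice $v_i=s_i$ gives BFGS, and $v_i=y_i$ gives Greenstadt's update.

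The *direct update* of $B_i=H_i^{-1}$ is obtained by replacing $(H_i,s_i,y_i,v_i)$ with $(B_i,y_i,s_i,c_i)$, where $c_i^Ts_i\neq0$. It includes DFP ($c_i=y_i$) and PSB ($c_i=s_i$). The *SR1 update* adds $zz^T/(z^Ty_i)$ to $H_i$, where $z=s_i-H_iy_i$.

A *history* of length $k\ge1$ is a list of $k$ triples $(s_i,y_i,v_i)$ with $v_i^Ty_i\ne0$. The triples stay fixed when $H_0$ varies. Two histories are *equivalent* if (2.1) gives the same final matrix for every symmetric $H_0$.

### 2.1. Compact Representation

Brust [6, Theorem 3.1] proved that every history satisfies $H_k=\mathcal C(H_0;S_k,Y_k,V_k)$, where

$$\mathcal C(H;S,Y,V)=H+\begin{bmatrix}V&S-HY\end{bmatrix}
\begin{bmatrix}0&R^{VY}\\ (R^{VY})^T&R^{SY}+(R^{SY})^T-D^{SY}-Y^THY\end{bmatrix}^{-1}
\begin{bmatrix}V^T\\ (S-HY)^T\end{bmatrix}. \tag{2.2}$$

The outer factor has $2k$ columns. With a variable initialization, the scheme in [6] stores $3kd+3k(k+1)/2$ numbers in addition to $H_0$.

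Formulas for particular updates are due to Byrd, Nocedal and Schnabel [7] for BFGS and SR1, DeGuchy, Erway and Marcia [8] for the Broyden class, Kanzow and Steck [12] for PSB, and vom Dahl, De Marchi and Kanzow [14] for Kleinmichel's update. These also grow with the number of updates.

The closest result on shortening a history is the displacement aggregation of Berahas, Curtis and Zhou [2, Theorem 3.2]. Given a positive definite $H_0$, they remove a BFGS pair whose step lies in the span of the later steps. They compensate by modifying the later $y_i$, so that only independent steps need to be kept. They also discuss the extension to DFP. The modified vectors solve equations involving $H_0$, and exactness is guaranteed for that $H_0$. The reduced-Hessian methods of Gill and Leonard [11] and the nearest-matrix reductions of Berglund and Johansson [3] likewise compress a single matrix.

### 2.2. Contributions

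We strengthen Brust's theorem in four ways.

1. **Fewest triples.** Formula (2.2) holds, for all $H_0$ simultaneously, with $m\le\operatorname{rank}V_k\le\min\{k,d\}$ triples in place of $k$. We give the exact minimum $m$ for every history and characterize the maps that histories generate (Theorem 3.1).
2. **Fewest BFGS pairs.** Aggregation can be made independent of $H_0$ at the price of at most one extra pair. We determine when that pair is necessary (Theorem 3.5).
3. **Fewest columns.** One formula covers all mixtures of inverse, direct and SR1 updates. Whenever it has at most $d$ columns, no factorization has fewer, for almost every $H_0$ (Theorem 3.8).
4. **Least storage.** The map can be updated in $O(d\operatorname{rank}V_k)$ operations and stored in $3md-m(3m-1)/2$ real numbers. This count is within one of optimal (Theorem 3.9).

For generic data $m=\min\{k,d\}$. Fewer triples therefore suffice when $k>d$ or when the vectors are dependent, and otherwise the lower bound generically certifies the length of (2.2). Since the $v_i$ are free parameters, dependence can be imposed by design.

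Two ideas come from linear algebra. Erdos [10] showed that every singular matrix is a product of projections, and Ballantine [1] determined the number of factors. We do not claim that part of our factorization as new. Our task is to match an additive symmetric term as well, and for BFGS to do so under the constraint $v_i=s_i$. The device of obtaining factors by triangularizing a bilinear form is modeled on Wall's treatment of products of reflections [15].

## 3. Compact Representations

Update (2.1) is unchanged if $v_i$ is rescaled, or if $s_i$ and $y_i$ are rescaled by a common nonzero factor. Normalize $v_i^Ty_i=1$. The terms of (2.1) that contain $H_i$ then sum to $(I-y_iv_i^T)^TH_i(I-y_iv_i^T)$. Hence

$$H_k=\Phi_{T_k,E_k}(H_0),\qquad\text{where}\quad \Phi_{T,E}(H)=T^THT+E. \tag{3.1}$$

Here $T_0=I$, $E_0=0$ and

$$\begin{aligned}
T_{i+1}&=T_i-x_iv_i^T,& x_i&=T_iy_i,\\
E_{i+1}&=E_i+n_iv_i^T+v_in_i^T,& n_i&=z_i-\tfrac12(z_i^Ty_i)v_i,\qquad z_i=s_i-E_iy_i.
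\end{aligned} \tag{3.2}$$

Since $y_j=\sum_{i\le j}(v_i^Ty_j)x_i$, we have $[x_0\ \cdots\ x_{k-1}]R^{V_kY_k}=Y_k$. Together with the last step of (3.2), this gives

$$T_k=I-Y_k(R^{V_kY_k})^{-1}V_k^T,\qquad T_ky_{k-1}=0,\qquad E_ky_{k-1}=s_{k-1}. \tag{3.3}$$

In particular, $T_k$ is singular.

For a square $T$ and a symmetric $E$, call a subspace *neutral* if $Tx=x$ and $x^TEx=0$ for all its vectors $x$. By (3.2), $\ker V_k^T$ is neutral for $(T_k,E_k)$.

Let $\nu_+$ and $\nu_-$ be the positive and negative indices of inertia of the form $x^TEx$ restricted to $\ker(I-T)$. By Sylvester's law, the largest subspaces of this kernel on which the form vanishes have codimension $\max\{\nu_+,\nu_-\}$ in it. The least codimension of a neutral subspace of $\mathbb R^d$ is therefore

$$\mu(T,E)=\operatorname{rank}(I-T)+\max\{\nu_+,\nu_-\}\le d. \tag{3.4}$$

If $F$ has full column rank, then $\ker F^T$ is neutral exactly when

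$$T=I-XF^T,\qquad E=FN^T+NF^T \tag{3.5}$$

for some $X$ and $N$. Sufficiency is clear. For necessity, we may assume $F^TF=I$ and take $X=(I-T)F$ and $N=EF-\frac12FF^TEF$.

**Theorem 3.1.** *Let $T\in\mathbb R^{d\times d}$ be singular, let $E$ be symmetric, and put*

$$m=\min\{\mu(T,E),\ \mu(-T,E)\}.$$

*(a) There is a history $(\widehat S,\widehat Y,\widehat V)$ of length $m$ such that*

$$T^TH_0T+E=\mathcal C(H_0;\widehat S,\widehat Y,\widehat V)\quad\text{for every symmetric }H_0. \tag{3.6}$$

*For any nonzero $y\in\ker T$, its last pair can be chosen as $(\widehat s_{m-1},\widehat y_{m-1})=(Ey,y)$.*

*(b) No shorter history satisfies (3.6), even if the identity is required only for positive definite $H_0$.*

*(c) For a history of length $k$, take $(T,E)=(T_k,E_k)$. The shortest equivalent history has length exactly $m$, where $m\le\operatorname{rank}V_k$. It can be chosen to retain the newest pair $(s_{k-1},y_{k-1})$.*

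Thus the maps generated by (2.1) are precisely the maps $\Phi_{T,E}$ with $T$ singular. The proof uses two lemmas.

**Lemma 3.2.** *Let $A\in\mathbb R^{m\times m}$ and $u\ne0$ satisfy*

$$Au=0,\qquad\text{and either }A=0\text{ or }A^Tu\ne0. \tag{3.7}$$

*Then there is a nonsingular $G$ with last column $u$ such that $G^TAG$ is strictly lower triangular.*

*Proof.* We seek a basis $g_1,\dots,g_m=u$ with $g_i^TAg_j=0$ for $i\le j$. The hypothesis and the conclusion concern only the bilinear form $x^TAz$, and we use induction on the dimension. The case $A=0$ is trivial and includes $m=1$.

Let $A\ne0$. It suffices to find a hyperplane $\mathcal W$, not containing $u$, on which the restricted form satisfies (3.7) for some vector. Induction then gives a basis of $\mathcal W$, and $u$ can be appended because $Au=0$.

If $\operatorname{rank}A=1$, take $\mathcal W=\ker A^T$. It does not contain $u$, and the restricted form is zero.

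If $\operatorname{rank}A\ge2$, the subspaces $\{x:u^TAx=0\}$ and $\{x:A^Tx\in\operatorname{span}(A^Tu)\}$ are both proper. Choose $z$ outside their union and set

$$x=z-\frac{z^TAz}{u^TAz}\,u.$$

Then $x^TAx=0$, $u^TAx\ne0$ and $A^Tx\ne0$. The hyperplane $\mathcal W=(Ax)^\perp$ contains $x$ but not $u$, and $w^TAx=0$ for every $w\in\mathcal W$. The functional $w\mapsto x^TAw$ is nonzero and vanishes at $u$, so it does not vanish on $\mathcal W$. Hence the restricted form satisfies (3.7) with the vector $x$. ∎

**Lemma 3.3.** *Let $F,X\in\mathbb R^{d\times m}$ have any rank, and suppose that $A=I-F^TX$ and $u\neq0$ satisfy (3.7). There are a nonsingular $G$ and an orthogonal $Q$, with $Qe_m$ parallel to $u$, such that for $\widehat V=FG$ and $\widehat Y=XQ$ the matrix $\widehat R=R^{\widehat V\widehat Y}$ has unit diagonal and*

$$\widehat V\widehat R^{-T}=FQ,\qquad \widehat Y\widehat R^{-1}\widehat V^T=XF^T. \tag{3.8}$$

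*Proof.* Take $G$ from Lemma 3.2 and factor $G=QL$, with $Q$ orthogonal and $L$ lower triangular. Then $Qe_m$ is parallel to $u$. Rescale the columns of $G$ so that $L$ has unit diagonal; $G^TAG$ stays strictly lower triangular. Now

$$\widehat V^T\widehat Y=G^T(I-A)Q=L^T-(G^TAG)L^{-1}.$$

The last product is strictly lower triangular, so $\widehat R=L^T$. Therefore $\widehat V\widehat R^{-T}=FGL^{-1}=FQ$. The second identity follows from $QQ^T=I$. ∎

*Proof of Theorem 3.1.* (a) Since $\Phi_{-T,E}=\Phi_{T,E}$, we may assume $m=\mu(T,E)$. Choose a neutral subspace of codimension $m$ and write (3.5) with $F$ of full column rank $m$. Put $A=I-F^TX$ and $u=F^Ty$. The equation $Ty=0$ says that $y=Xu$. It follows that $u\ne0$ and $Au=0$.

We first arrange (3.7). It can fail only if $A\ne0$ and $A^Tu=0$. In that case choose $q$ with $A^Tq\ne0$ and a symmetric $\Sigma$ with $\Sigma u=q$. For small $t>0$, factor $I+t\Sigma=C^TC$ with $C$ nonsingular. Replace $(F,X,N)$ by $(FC^T,XC^{-1},NC^{-1})$. This preserves (3.5) and $y=Xu$, and it replaces $(A,u)$ by $(CAC^{-1},Cu)$. Condition (3.7) now holds, because

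$$(CAC^{-1})^TCu=C^{-T}A^T(u+tq)=tC^{-T}A^Tq\ne0.$$

Take $\widehat V$ and $\widehat Y$ from Lemma 3.3. They satisfy $\widehat v_j^T\widehat y_j=1$. By (3.3) and (3.8), every history with these vectors has $T$-matrix $I-XF^T=T$.

It remains to choose $\widehat S$. Since $\widehat V=FG$, we have $E=\widehat V\widehat N^T+\widehat N\widehat V^T$ with $\widehat N=NG^{-T}$. Define

$$\widehat E_j=\sum_{i<j}(\widehat n_i\widehat v_i^T+\widehat v_i\widehat n_i^T),\qquad \widehat s_j=\widehat E_{j+1}\widehat y_j.$$

The vector $z=\widehat s_j-\widehat E_j\widehat y_j$ equals $\widehat n_j+(\widehat n_j^T\widehat y_j)\widehat v_j$. Consequently $z-\frac12(z^T\widehat y_j)\widehat v_j=\widehat n_j$. Recursion (3.2) therefore generates $\widehat E_1,\dots,\widehat E_m=E$, and (3.6) follows from (2.2).

Finally, $\widehat y_{m-1}=XQe_m$ is a nonzero multiple of $y$, and $\widehat s_{m-1}=E\widehat y_{m-1}$. Rescaling this pair gives $(Ey,y)$.

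(b) Suppose a history of length $j$ has a map $\Phi_{T',E'}$ that agrees with $\Phi_{T,E}$ on the positive definite matrices. Both maps are affine, so they agree on all symmetric matrices.

Taking $H=0$ gives $E'=E$. Taking $H=xx^T$ then gives $T'^Tx=\pm T^Tx$ for each $x$. A real vector space is not a union of two proper subspaces, so $T'=T$ or $T'=-T$. The orthogonal complement of the $j$ parameter vectors is neutral for $(T',E)$. Hence $j\ge\mu(T',E)\ge m$.

(c) Apply (a) and (b) with $y=y_{k-1}$, using (3.3) and the neutrality of $\ker V_k^T$. ∎

The sign in the definition of $m$ is irrelevant when $\operatorname{rank}V_k\le d/2$, because $\operatorname{rank}(I+T)\ge d-\operatorname{rank}(I-T)$.

For generic data, $I-T_k$ has rank $\min\{k,d\}$ and $I+T_k$ is nonsingular. To see this, let $v_i=y_i$ cycle through the columns of $I$, which attains both maximal ranks. Thus $m=\min\{k,d\}$ generically.

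The theorem also settles the case in which only the initializations $H_0=\gamma I$ must be reproduced. These determine $E$ and $T^TT$, so the least length is the minimum of $\mu(PT,E)$ over orthogonal $P$.

The direct update has the same theory.

**Theorem 3.4.** *Any $k$ direct updates define a map $B_0\mapsto T^TB_0T+E$ with $T$ singular. The least number of direct updates that generate this map is $\min\{\mu(T,E),\mu(-T,E)\}$, which is at most $\operatorname{rank}[c_0\ \cdots\ c_{k-1}]$.*

*Proof.* Apply Theorem 3.1 to the triples $(y_i,s_i,c_i)$. ∎

### 3.1. Implications

Theorem 3.1 may replace BFGS updates by other members of the family (2.1). We now ask for the shortest history of the same type as the original. The proofs are in Appendices A and B.

A *BFGS history* has $v_i=s_i$ and $s_i^Ty_i>0$. Rescale its pairs so that $s_i^Ty_i=1$, and put $W=S_k(R^{S_kY_k})^{-T}$. Equation (3.3), and (2.2) at $H=0$, give

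$$T_k=I-Y_kW^T,\qquad E_k=WW^T, \tag{3.9}$$

in agreement with [7, Theorem 2.2]. Thus $E_k$ is positive semidefinite, $\operatorname{rank}E_k=\operatorname{rank}S_k$, and $T_k$ is the identity on $\ker E_k$. These properties, with the singularity of $T_k$, turn out to be the only constraints.

Call a square matrix *exceptional* if it is nonzero and has the same kernel as its transpose.

**Theorem 3.5.** *Let $E\succeq0$ have rank $r$, and let $T$ be singular with $Tx=x$ on $\ker E$. Then $\Phi_{T,E}$ is the map of a BFGS history. The least length of such a history is*

$$\begin{cases}r+1&\text{if }ET\text{ is exceptional},\\ r&\text{otherwise}.\end{cases}$$

*In particular, every BFGS history is equivalent to a BFGS history of length at most $\operatorname{rank}S_k+1$.*

Section 4.1 shows that the extra pair can be necessary for every $2\le r\le d$. It is never necessary if the initial matrix is only rescaled.

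**Corollary 3.6.** *Given a BFGS history and $H_*\succ0$, there is a BFGS history of length $\operatorname{rank}S_k$ that gives the same final matrix for every $H_0=\gamma H_*$, $\gamma\in\mathbb R$.*

This is the number of pairs obtained in [2] for one value of $\gamma$. One difference is that [2] retains a subset of the original steps, whereas our steps are linear combinations of them.

Greenstadt's update admits no comparable bound within its own class.

**Proposition 3.7.** *For $d=2$ and every $k\ge3$, there is a history of $k$ Greenstadt updates that is equivalent to no shorter history of Greenstadt updates.*

By Theorem 3.1, two general updates reproduce each of these histories. The freedom to change the $v_i$ is therefore essential. Exchanging $s_i$ and $y_i$ transfers the results of this subsection to DFP and PSB.

### 3.2. Rank and Eigendecomposition

The cost of an eigendecomposition depends on the number of columns in the outer factor, which can be smaller than $2m$. We minimize this number for *mixed histories*, in which each step is an inverse, direct or SR1 update.

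Call $H_0$ *admissible* if all SR1 denominators are nonzero and the matrices immediately before and after each direct update are nonsingular. These conditions say that finitely many rational functions of $H_0$ do not vanish. If one symmetric $H_0$ is admissible, then almost every one is.

**Theorem 3.8.** *Consider a mixed history of length $k$ that has an admissible initialization.*

*(a) There are $U,J\in\mathbb R^{d\times p}$ and a symmetric $K\in\mathbb R^{p\times p}$, with $p\le2\min\{k,d\}$ and $\left[\begin{smallmatrix}U\\J\end{smallmatrix}\right]$ of full column rank, such that every admissible $H_0$ satisfies*

$$H_k=H_0+(U-H_0J)(K-J^TH_0J)^{-1}(U-H_0J)^T. \tag{3.10}$$

*(b) For any such representation with $p\le d$, we have $\operatorname{rank}(H_k-H_0)=p$ for almost every $H_0$. For these $H_0$, no factorization of $H_k-H_0$ has an outer factor with fewer than $p$ columns.*

*(c) If all steps are inverse updates, one can take*

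$$p=2\operatorname{rank}(I-T_k)+\nu_++\nu_-,$$

*where $\nu_\pm$ are the indices in (3.4) for $(T_k,E_k)$.*

The proof is in Appendix C. For $H_0=\gamma I$, the thin QR procedure in [6, Section 3.2] can now be applied to $p$ columns instead of $2k$. Particular initializations may give a rank below $p$.

### 3.3. Limited-Memory Updating

A shortest history can be found without storing the original one. We accumulate the form (3.5), in the manner of the WY representation of Bischof and Van Loan [4], keeping the columns of $F$ orthonormal. Start with empty $F,X,N$. For each new triple, normalized so that $v^Ty=1$, perform the following steps.

1. Compute $x=y-XF^Ty$, $z=s-FN^Ty-NF^Ty$ and $n=z-\frac12(z^Ty)v$.
2. If $v\notin\operatorname{range}F$, append the normalized vector $v-FF^Tv$ to $F$, and append a zero column to each of $X$ and $N$.
3. With $q=F^Tv$, set $X\leftarrow X+xq^T$ and $N\leftarrow N+nq^T$.

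For the lower bound below, a *storage scheme* encodes a map by a fixed number of reals and a label from a finite set. We require the decoding to be semialgebraic. This includes every decoder that uses a bounded number of arithmetic operations, roots and comparisons.

**Theorem 3.9.** *(a) Let $r=\operatorname{rank}V_k$. Steps 1–3 maintain (3.5) in $3rd$ stored numbers, using $O(rd)$ operations per update and no access to $H_0$. From this form, the shortest histories of Theorems 3.1 and 3.5 can be computed in $O(r^2d)$ operations.*

*(b) Let $1\le m\le d$. The map of any history of length at most $m$ can be stored in $m$ row indices and*

$$\sigma=3md-\tfrac12m(3m-1)$$

*real numbers. A product $H_kg$ then costs $O(md)$ operations and one product with $H_0$.*

*(c) Every storage scheme for the maps in (b) uses at least $\sigma-1$ real numbers.*

*Proof.* (a) After step 2 we have $v=Fq$, so step 3 performs (3.2). The columns of $F$ form a basis of $\operatorname{range}V_k$, which gives the storage and the cost per update.

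The space $\mathcal L=\operatorname{range}[F\ X\ N]$ has dimension at most $3r$ and is invariant under $T$ and $E$. On $\mathcal L^\perp$ we have $T=I$ and $E=0$. After a thin QR factorization, a largest neutral subspace is found by elimination and diagonalization by congruence on matrices of order at most $3r$. The pair $(-T,E)$ matters only if $d<2r$, and then dense computations cost $O(r^3)$.

Each induction step in Lemma 3.2 costs $O(r^2)$. Indeed, if $e_i$ avoids the first subspace and $e_j$ avoids the second, then one of $e_i$, $e_j$, $e_i+e_j$ avoids both. One Householder transformation restricts the form to $\mathcal W$. The remaining work in both constructions consists of factorizations of order $O(r)$, a bounded number of thin matrix products, and at most $r$ products $\widehat E_{j+1}\widehat y_j$. The total is $O(r^2d)$.

(b) Write (3.5) with $F$ of full column rank $m$. After a change of basis, $m$ rows of $F$ form the identity. Listing these rows first, write

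$$F=\begin{bmatrix}I\\F_2\end{bmatrix},\qquad N=\begin{bmatrix}N_1\\N_2\end{bmatrix}.$$

Adding $F\Omega$ to $N$, with $\Omega$ skew-symmetric, does not change $E$. We may therefore make $N_1$ symmetric. The free entries of $F_2$, $X$ and $N$ number

$$m(d-m)+md+\bigl(md-\tfrac12m(m-1)\bigr)=\sigma.$$

Products are evaluated as $T^T(H_0(Tg))+Eg$.

(c) Consider the parameters in (b) for which $A=I-F^TX$ is singular and $I-A$ is nonsingular. Such matrices $A$ form a set of dimension $m^2-1$. For each $F$, the map $X\mapsto A$ is affine and onto. These parameters therefore form a semialgebraic set of dimension $\sigma-1$.

Since $\det T=\det A=0$, Theorem 3.1 shows that each parameter point describes a history of length at most $m$. The matrix $X$ has full column rank, so $T$ determines $\operatorname{range}F$, and hence $F$ and $X$. The blocks $E_{11}=2N_1$ and $E_{21}=F_2N_1+N_2$ then determine $N$. By the proof of Theorem 3.1(b), at most two parameter points give the same map.

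Semialgebraic maps do not increase dimension, and those with finite fibers preserve it [5, Chapters 2 and 9]. The maps to be stored thus contain a family of dimension $\sigma-1$. Finitely many semialgebraic images of $\mathbb R^j$ cannot cover it if $j<\sigma-1$. ∎

If every $v_i$ is chosen in one subspace of dimension $l$, then $3ld$ numbers retain the effect of all updates, however many there are. Even when $m=k$, part (b) stores $3k^2+k$ fewer reals than the scheme in [6]. That scheme, however, also supports deletion of the oldest triple, which the aggregated form does not.

## 4. Examples

The following examples are exact and can be checked by hand.

### 4.1. An extra BFGS pair

Let $d=2$ and apply BFGS with $s_i=y_i$ equal to $e_1$, $e_1+e_2$, $e_1$, in this order. With $h=(H_0)_{22}$,

$$H_3=\operatorname{diag}\bigl(1,\tfrac{3+h}{4}\bigr),\qquad T_3=\operatorname{diag}(0,\tfrac12),\qquad E_3=\operatorname{diag}(1,\tfrac34).$$

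The matrix $E_3T_3=\frac38e_2e_2^T$ is exceptional, so no two BFGS pairs generate this map. The following two general triples do.

| $j$ | $\widehat s_j^T$ | $\widehat y_j^T$ | $\widehat v_j^T$ |
|---|---|---|---|
| 0 | $(7,0)$ | $(4,-2)$ | $(1,0)$ |
| 1 | $(1,0)$ | $(1,0)$ | $(1,1)$ |

For $2\le r\le d$, use the same three BFGS pairs in $\mathbb R^d$ and append the pairs $s=y=e_3,\dots,e_r$. The steps have rank $r$, and $ET$ is still $\frac38e_2e_2^T$. Hence $r+1$ BFGS pairs are necessary.

### 4.2. The inertia term

Let $k<d$, and take $y_i=e_1$ for all $i$. Put $v_0=e_1$ and $v_i=e_1+e_{i+1}$ for $1\le i<k$. Then $\operatorname{rank}V_k=k$, while $T_k=I-e_1e_1^T$ is a single projection.

If every $s_i=e_1$, then $E_k=e_1e_1^T$ and one triple suffices.

If instead $s_i=v_i$, then $E_k$ is positive semidefinite with range $\operatorname{span}(e_1,\dots,e_k)$. Now $\nu_+=k-1$ and $\nu_-=0$, so all $k$ triples are needed. Theorem 3.8 still reduces the number of columns from $2k$ to $k+1$. The two cases have the same $T_k$, so the shortest length cannot be read from the product of projections alone.

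## 5. Conclusion

The map generated by a sequence of rank-2 updates has a shortest compact representation whose length is given by a rank and an index of inertia. This representation is valid for every initial matrix and can be computed at a cost linear in $d$. BFGS histories can be shortened within their own class to the rank of the steps, or one more. Greenstadt histories admit no such bound. All results concern exact arithmetic; the stability of the constructions and the choice of numerical rank tolerances remain to be studied.

## Appendix A. Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* We use two observations.

First, if $C$ has full column rank, then $CAC^T$ is exceptional exactly when $A$ is. Indeed, $C^T$ is onto, and the kernels of $CAC^T$ and its transpose are the preimages under $C^T$ of $\ker A$ and $\ker A^T$.

Second, a nilpotent $A$ is never exceptional. If $\ker A=\ker A^T=(\operatorname{range}A)^\perp$, then $A$ is injective on its range, and nilpotency forces $A=0$.

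*Construction.* Factor $E=FF^T$ with $F\in\mathbb R^{d\times r}$. Since $T$ is the identity on $\ker F^T$, we have $T=I-XF^T$ for some $X$. The matrix $A=I-F^TX$ is singular because $\det A=\det T$. Moreover, $ET=FAF^T$.

Suppose $ET$ is not exceptional. Then either $A=0$, or $\ker A$ and $\ker A^T$ are distinct subspaces of equal dimension. In both cases some $u\ne0$ satisfies (3.7). Apply Lemma 3.3 and set $\widehat S=\widehat V$. Then $\widehat s_j^T\widehat y_j=1$, and the matrix $W$ in (3.9) is $FQ$. These $r$ pairs therefore give $I-XF^T=T$ and $FF^T=E$.

Suppose $ET$ is exceptional. Choose $0\ne u\in\ker A$ and $x$ with $F^Tx=u$. Put $F'=[F\ \ 0]$ and $X'=[X\ \ x]$. We still have $E=F'F'^T$ and $T=I-X'F'^T$. The matrix and vector

$$A'=I-F'^TX'=\begin{bmatrix}A&-u\\0&1\end{bmatrix},\qquad u'=\begin{bmatrix}u\\0\end{bmatrix}$$

satisfy $A'u'=0$. The last entry of $A'^Tu'$ is $-u^Tu\ne0$, so (3.7) holds. The same construction now gives $r+1$ pairs.

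*Lower bound.* By the proof of Theorem 3.1(b), any BFGS history with this map has matrices $(\widehat T,\widehat E)=(\pm T,E)$. By (3.9), its length is at least $r$.

Suppose the length is exactly $r$, and normalize its pairs as in (3.9). Then $\widehat W$ has full column rank. Split $\widehat S^T\widehat Y=\widehat L+\widehat R$, with $\widehat L$ strictly lower triangular and $\widehat R$ upper triangular. With $C=\widehat W\widehat R^{-1}$,

$$\pm ET=\widehat W(I-\widehat W^T\widehat Y)\widehat W^T=-\widehat W\widehat R^{-1}\widehat L\widehat W^T=-C(\widehat L\widehat R^T)C^T.$$

The matrix $\widehat L\widehat R^T$ is strictly lower triangular, hence nilpotent. By the two observations, $ET$ is not exceptional. ∎

*Proof of Corollary 3.6.* BFGS commutes with the change of variables $(H,s,y)\mapsto(CHC^T,Cs,C^{-T}y)$, so we may assume $H_*=I$. Write $(T,E)=(T_k,E_k)$. Only the case in which $ET$ is exceptional needs an argument.

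Choose $0\ne y\in\ker T$ and put $s=Ey$. This vector is nonzero because $T$ is the identity on $\ker E$. Since $ET$ is exceptional, $T^Ts=0$ and $T^TE\ne0$. Choose $q\in\operatorname{range}E$ with $T^Tq\ne0$ and $\|q\|=\|s\|$.

Let $P$ be the reflection with normal $s-q$. It maps $s$ to $q$ and fixes every vector of $\ker E$. The pair $(PT,E)$ satisfies the hypotheses of Theorem 3.5, and

$$EPTy=0,\qquad (EPT)^Ty=T^Tq\ne0.$$

Hence $\Phi_{PT,E}$ is generated by $\operatorname{rank}E=\operatorname{rank}S_k$ BFGS pairs. It agrees with $\Phi_{T,E}$ at every $\gamma I$. ∎

## Appendix B. Proof of Proposition 3.7

*Proof.* We use the classical example of projections onto slowly turning lines; see Oikhberg [13] for products of orthogonal projections in general. For $j\ge3$, put

$$\eta_j=\cos^{j-1}\frac{\pi}{2(j-1)}.$$

The function $\log\cos\theta$ is strictly concave on $[0,\pi/2)$ and vanishes at zero. Thus $(\log\cos\theta)/\theta$ is strictly decreasing, and $\eta_j$ is strictly increasing.

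Let $q_i$ be the unit vector at angle $i\pi/(2(k-1))$ from $e_1$, for $0\le i<k$. Take $v_i=y_i$ to be a unit vector orthogonal to $q_i$, and choose any $s_i$. Then $I-y_iv_i^T=q_iq_i^T$, and $T_k=\eta_ke_1e_2^T$.

An equivalent Greenstadt history of length $j$ expresses $\pm T_k$ as a product of $j$ orthogonal projections onto lines. The first line is $\operatorname{span}(e_1)$ and the last is $\operatorname{span}(e_2)$. Because the product is nonzero, $j\ge3$, and the angles $\theta_1,\dots,\theta_{j-1}$ between consecutive lines lie in $[0,\pi/2)$. Their sum is at least $\pi/2$. Concavity and monotonicity of $\log\cos$ give

$$\eta_k=\prod_{i=1}^{j-1}\cos\theta_i\le\eta_j.$$

Therefore $j\ge k$. ∎

## Appendix C. Proof of Theorem 3.8

*Proof.* (a) Each single update has the form (3.10), with the following data.

| Update | $U$ | $J$ | $K$ |
|---|---|---|---|
| inverse | $[v\ \ s]$ | $[0\ \ y]$ | $\left[\begin{smallmatrix}0&v^Ty\\v^Ty&s^Ty\end{smallmatrix}\right]$ |
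| direct | $[0\ \ s]$ | $[c\ \ y]$ | $\left[\begin{smallmatrix}0&0\\0&s^Ty\end{smallmatrix}\right]$ |
| SR1 | $s$ | $y$ | $s^Ty$ |

The first row is (2.2) for one update, and the third is the definition. For the second, the direct update adds

$$(J-BU)(K'-U^TBU)^{-1}(J-BU)^T,\qquad K'=\begin{bmatrix}0&c^Ts\\c^Ts&s^Ty\end{bmatrix},$$

to $B=H^{-1}$. The Sherman–Morrison–Woodbury formula gives (3.10) with $K=U^TJ+J^TU-K'$, which is the tabulated matrix.

*Composition.* We use block elimination, as in the inductive proofs of [6, 8]. Suppose $(U_1,J_1,K_1)$ takes $H$ to $H'$, and $(U_2,J_2,K_2)$ takes $H'$ to $H''$. Set

$$U=[U_1\ \ U_2],\qquad J=[J_1\ \ J_2],\qquad K=\begin{bmatrix}K_1&U_1^TJ_2\\J_2^TU_1&K_2\end{bmatrix}.$$

Write $Z=U-HJ=[Z_1\ \ Z_2]$ and $M=K-J^THJ$. Then $H'=H+Z_1M_{11}^{-1}Z_1^T$ and $M_{12}=Z_1^TJ_2$. Consequently,

$$M_{22}-M_{21}M_{11}^{-1}M_{12}=K_2-J_2^TH'J_2,\qquad Z_2-Z_1M_{11}^{-1}M_{12}=U_2-H'J_2.$$

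Thus $M$ is nonsingular and $ZM^{-1}Z^T=(H'-H)+(H''-H')$. Induction gives (3.10) with at most $2k$ columns.

*Reduction.* Formula (3.10) is invariant under $(U,J,K)\mapsto(UC,JC,C^TKC)$ for nonsingular $C$. If $\left[\begin{smallmatrix}U\\J\end{smallmatrix}\right]$ has dependent columns, we may therefore assume that its last column is zero. The last column $\left[\begin{smallmatrix}b\\\kappa\end{smallmatrix}\right]$ of $M$ is then independent of $H$, and only the leading block of $M^{-1}$ of order $p-1$ contributes to (3.10).

If $\kappa\ne0$, that block is the inverse of the Schur complement of $\kappa$. Delete the last columns of $U$ and $J$, and replace $K$ by its leading block minus $bb^T/\kappa$.

If $\kappa=0$, then $b\ne0$ because $M$ is nonsingular for an admissible $H$. A change of basis in the first $p-1$ columns gives

$$M=\begin{bmatrix}M_0&*&0\\ *&*&1\\0&1&0\end{bmatrix}.$$

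Here $\det M=-\det M_0$, and the relevant block of $M^{-1}$ is $\operatorname{diag}(M_0^{-1},0)$. Delete the last two columns of $U$ and $J$, and the last two rows and columns of $K$.

Both reductions are independent of $H$ and preserve (3.10). Repeating them gives full column rank, and hence $p\le2d$.

(b) Choose a symmetric $H$ that maximizes the rank $\rho$ of $Z=U-HJ$, and suppose $\rho<p\le d$. Take $z\ne0$ with $Zz=0$. Then $Jz\ne0$, since otherwise $Uz=0$ as well. Choose $q\notin\operatorname{range}Z$ and a symmetric $\Sigma$ with $\Sigma Jz=q$.

For small $t\ne0$, the range of $Z-t\Sigma J$ contains $q$. It also contains small perturbations of $\rho$ independent columns of $Z$. Its dimension thus exceeds $\rho$, a contradiction.

Some minor of order $p$ of $U-HJ$ is therefore a nonzero polynomial in $H$. For almost every $H_0$, the outer factor in (3.10) has full column rank and the middle factor is nonsingular. Their product has rank $p$.

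(c) Write $(T,E)=(T_k,E_k)$. Let the columns of $F$ be an orthonormal basis of $\ker(I-T)^\perp$. Then $T=I-XF^T$, where $X=(I-T)F$ has full column rank. Factor

$$(I-FF^T)E(I-FF^T)=Q\Lambda Q^T,$$

where $[F\ Q]$ has orthonormal columns and $\Lambda$ is nonsingular and diagonal of order $\nu_++\nu_-$. With $N=EF-\frac12FF^TEF$, we have $E=FN^T+NF^T+Q\Lambda Q^T$. Take

$$U=[F\ \ N\ \ Q],\qquad J=[0\ \ X\ \ 0],\qquad K=\begin{bmatrix}0&I&0\\I&0&0\\0&0&\Lambda^{-1}\end{bmatrix}.$$

Since

$$\begin{bmatrix}0&I\\I&-X^TH_0X\end{bmatrix}^{-1}=\begin{bmatrix}X^TH_0X&I\\I&0\end{bmatrix},$$

the right side of (3.10) equals $T^TH_0T+E$. The stacked matrix has full column rank because $X$ and $[F\ Q]$ do. Its number of columns is the stated $p$, and $p\le2\mu(T,E)\le2\min\{k,d\}$. ∎
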